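# THE STATISTICAL COST OF PROJECTION STEPS IN BUDGET-CONSTRAINED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A projected stochastic approximation (SA) scheme spreads a budget of $M$ gradient samples over $K$ projection steps. Existing bounds suggest that, once steplengths are tuned, additional steps cost computation but no accuracy. We show that they do cost accuracy, and we determine how much for every constraint cone. The answer is a quantity $\delta_t$ that grows from the statistical dimension of the cone at $t=1$ toward its full dimension. For smooth, strongly convex problems with condition number $\kappa$ and Gaussian gradient noise, we prove the following: (I) with constant sample sizes, the best mean-squared error over steplengths and iterate averages is of order $\delta_K/M$; (II) optimal sample sizes give $\delta_\kappa/M$, and acceleration gives $\delta_{\sqrt\kappa}/M$, with matching lower bounds; (III) up to logarithms, $\delta_K$ grows like $K$ under a sparsity constraint and like $\sqrt K$ under a monotonicity constraint, until it reaches the ambient dimension.

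## 1 INTRODUCTION

A projection does two jobs in an SA scheme. It restores feasibility, and it removes part of the noise. In high dimension the second effect can be large: projecting a standard Gaussian vector in $\mathbb R^n$ onto the monotone sequences lowers its expected squared norm from $n$ to about $\log n$. We study how much of this gain survives when the simulation budget is split among many projections.

Consider the problem

$$\min_{x\in X}\ f(x):=\mathbb E[f(x,\omega)],$$

where $X\subseteq\mathbb R^n$ is closed and convex, and $f$ is $\eta$-strongly convex on $\mathbb R^n$ with $L$-Lipschitz gradient. Let $x^*$ be the solution and $\kappa:=L/\eta$. Sampled gradients have independent additive errors with law $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ and $\nu^2:=\operatorname{tr}\Sigma$. If step $k$ averages $N_k$ samples, with $\sum_{k\le K}N_k\le M$, the scheme reads

$$x_{k+1}:=\Pi_X\big(x_k-\gamma_k g_k\big),\qquad g_k=\nabla f(x_k)-G_k/\sqrt{N_k},\tag{SA}$$

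where $G,G_1,G_2,\dots$ are independent $\mathcal N(0,\Sigma)$ vectors. We allow any deterministic steplengths $\gamma_k\in[0,1/\eta]$. The output may be any deterministic convex combination $\bar x=\sum_{k=0}^K\lambda_kx_{k+1}$.

Fix a closed convex cone $C\ne\{0\}$, which plays the role of the tangent cone at the solution. The *error* of a scheme is the supremum of $\mathbb E\|\bar x-x^*\|^2$ over all problems with $X\subseteq x^*+C$ and all $x_1\in X$ with $\|x_1-x^*\|^2\le D$.

Let $C^*:=\{y:\langle y,z\rangle\ge0\ \text{for all } z\in C\}$ and $\operatorname{Var}U:=\mathbb E\|U-\mathbb EU\|^2$. Call a square-integrable vector $U=u(G)$ a *certificate* if $U-G\in C^*$ almost surely. For $t\ge1$, define

$$\delta_t:=\min\big\{\operatorname{Var}U+t\,\|\mathbb EU\|^2:\ U\text{ is a certificate}\big\}.\tag{1}$$

The minimum is attained because the certificates form a closed convex subset of $L^2$. We write $\asymp$ for equality up to universal constant factors.

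| Scheme | Steplengths | $\eta^2M\times$ error | $s$-sparse | Monotone |
|---|---|---|---|---|
| Constant $N$, given $K$ | best in $[0,1/\eta]$ | $\asymp\delta_K$ | $sK$ | $\sqrt K$ |
| Constant $N$, best $K$ | best in $[0,1/L]$ | $\asymp\delta_{\kappa\Lambda}$ | $s\kappa\Lambda$ | $\sqrt{\kappa\Lambda}$ |
| Best $N_k$ | best in $[0,1/L]$ | $\asymp\delta_\kappa$ | $s\kappa$ | $\sqrt\kappa$ |
| Accelerated, best $N_k$ | as in (5) | $\asymp\delta_{\sqrt\kappa}$ | $s\sqrt\kappa$ | $\kappa^{1/4}$ |

Table 1: Errors once the initial condition has decayed, provided $D$ exceeds the stated error. Here $\Lambda:=\log(\eta^2MD/\delta_\kappa)$. The last two columns take $\Sigma=I$, omit a logarithmic factor and are capped at $n$.

**Research question:** For a fixed steplength $\gamma$ and constant sample sizes, Shanbhag and Blanchet (2015) bound the error by

$$Dq^K+\frac{\gamma^2\nu^2}{(1-q)(M/K-1)},\qquad q=1-2\eta\gamma+\gamma^2L^2,$$

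and minimize this bound at an interior point $K^*$, which they find to be much smaller than $M$. However, the second term grows with $K$ only because $\gamma$ is held fixed. Retuning the steplengths replaces it by $O(\nu^2/(\eta^2M))$. **Can additional projection steps increase the error of an optimally tuned scheme, and if so, by how much on a given constraint set?** Our contributions are as follows.

(I) With constant sample sizes, the noise term of the best scheme lies between $\delta_K/(2\eta^2M)$ and $4\delta_K/(\eta^2M)$ for every cone (Theorem 4). We also find the steady-state error for every quadratic objective and the optimal number of steps (Propositions 5 and 6).

(II) With arbitrary sample sizes, we give matching bounds for (SA) and for an accelerated scheme (Theorems 7 and 8). Acceleration can lower the noise term itself, by a factor as large as $\sqrt\kappa$.

(III) We evaluate $\delta_t$ up to constants for sparsity and monotonicity constraints (Propositions 9 and 10).

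To our knowledge, neither (1) nor a two-sided bound of this kind has appeared before. The closest work falls into three groups.

**Sample sizes and steplengths:** Optimal rates for accelerated and variable sample-size schemes were obtained by Ghadimi and Lan (2012), Jofré and Thompson (2019) and Jalilzadeh et al. (2022). Exact worst-case analyses of SA have appeared recently (Bai and Zhou 2026, Condat and Richtárik 2026). In the Euclidean setting, these results measure the noise by its total variance $\nu^2$. Our bounds replace $\nu^2$ by $\delta_t\le\nu^2$.

**Geometry of the constraint set:** A single projection is described by the statistical dimension $\delta_1$ (Amelunxen et al. 2014, Oymak and Hassibi 2016). Bounding it by a dual certificate is a standard technique (Chandrasekaran et al. 2012). Oymak, Recht, and Soltanolkotabi (2018) use tangent cones to analyze projected gradient descent on a fixed data set. Applied to fresh batches, their triangle-inequality argument gives a noise term proportional to $K\delta_1$. The true value $\delta_K$ can be polynomially smaller than both $K\delta_1$ and $\nu^2$. Cheng, Levy, and Duchi (2019) show that Euclidean methods can be suboptimal on some sets, but their results do not concern the number of batches.

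**Bias from projecting and splitting:** Duchi and Ruan (2021) show that projected SA fails to identify active constraints. Averaging still makes it asymptotically efficient at nondegenerate solutions (Davis, Drusvyatskiy, and Jiang 2024). Our lower bounds instead have $\nabla f(x^*)=0$, as in well-specified constrained estimation. The expression "variance plus $K$ times squared bias" is familiar from averaging $K$ independent estimators (Zhang, Duchi, and Wainwright 2013). Here we minimize it over certificates and show that the minimum governs the sequential scheme.

Section 2 treats constant sample sizes and Section 3 treats increasing ones. Section 4 works out two examples, and Section 5 concludes.

## 2 SCHEMES WITH CONSTANT SAMPLE SIZES

We first collect some properties of $\delta_t$. We then prove an upper and a lower bound that hold for arbitrary sample sizes.

**Lemma 1** The following hold.

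(i) $\delta_t$ is nondecreasing, $\delta_{at}\le a\delta_t$ for $a\ge1$, and $\mathbb E\|\Pi_CG\|^2=\delta_1\le\delta_t\le\nu^2$.

(ii) If $Z=z(G)$ is square-integrable and takes values in $C$, then

$$\mathbb E\langle G,Z\rangle\le\sqrt{\delta_t}\,\big(\operatorname{Var}Z+\|\mathbb EZ\|^2/t\big)^{1/2}.$$

(iii) If $C$ has nonempty interior, then $\delta_t\to\nu^2$ as $t\to\infty$.

*Proof.* (i) The first two claims follow from (1), and the choice $U=G$ gives $\delta_t\le\nu^2$. For $t=1$ the objective is $\mathbb E\|U\|^2$. By Moreau's decomposition, the shortest vector in $G+C^*$ is $\Pi_CG$.

(ii) For an optimal certificate $U$,

$$\mathbb E\langle G,Z\rangle\le\mathbb E\langle U,Z\rangle=\mathbb E\langle U-\mathbb EU,Z-\mathbb EZ\rangle+\langle\mathbb EU,\mathbb EZ\rangle.$$

Now apply the Cauchy–Schwarz inequality.

(iii) For any $a>0$, the cone contains a ball of radius $a$, say with center $z_0$. Taking $Z=z_0+G\mathbf 1_{\{\|G\|\le a\}}$ in (ii) gives $\lim_t\delta_t\ge\mathbb E[\|G\|^2\mathbf 1_{\{\|G\|\le a\}}]$. Let $a\to\infty$. ∎

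Set $q_k:=1-\eta\gamma_k$ and $\tau_k:=\gamma_k/\sqrt{N_k}$. The weights that the output places on the initial point and on each batch are defined by

$$c_K:=\lambda_K,\qquad c_{k-1}:=\lambda_{k-1}+q_kc_k,\qquad p_0:=c_0,\qquad p_k:=\eta\gamma_kc_k.$$

We have $0\le c_k\le1$ and $p_0\ge\prod_kq_k$. Since $p_k=c_k-c_{k-1}+\lambda_{k-1}$, we also have $\sum_{k=0}^Kp_k=1$. For the last iterate, $p_0=\prod_jq_j$ and $p_k=\eta\gamma_k\prod_{j>k}q_j$. Sums over $k$ run from $1$ to $K$ unless stated otherwise.

**Lemma 2** Suppose $\gamma_k\le1/L$ for all $k$. Let $U$ be a certificate with $\beta:=\|\mathbb EU\|$ and $v:=\operatorname{Var}U$. With the weights of the last iterate,

$$\big(\mathbb E\|x_{K+1}-x^*\|^2\big)^{1/2}\le p_0\sqrt D+\frac\beta\eta\sum_k\frac{p_k}{\sqrt{N_k}}+\frac1\eta\Big(v\sum_k\frac{p_k^2}{N_k}\Big)^{1/2}.$$

*Proof.* Let $e:=x_{k+1}-x^*\in C$ and $a:=x_k-x^*-\gamma_k(\nabla f(x_k)-\nabla f(x^*))$. The usual contraction property of a gradient step gives $\|a\|\le q_k\|x_k-x^*\|$. The variational inequality for the projection, together with $\langle\nabla f(x^*),e\rangle\ge0$, gives

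$$\|e\|^2\le\langle a+\tau_kG_k,e\rangle\le\langle a+\tau_ku(G_k),e\rangle.$$

Therefore

$$\|e\|\le\|a+\tau_ku(G_k)\|.\tag{2}$$

Since $G_k$ is independent of $a$, the root mean-squared errors $r_k$ satisfy

$$r_{k+1}^2\le(q_kr_k+\tau_k\beta)^2+\tau_k^2v.$$

Define $A_1:=\sqrt D$, $A_{k+1}:=q_kA_k+\tau_k\beta$, $B_1:=0$ and $B_{k+1}:=(q_k^2B_k^2+\tau_k^2v)^{1/2}$. Induction and the triangle inequality in $\mathbb R^2$ give $r_k\le A_k+B_k$. Unrolling the two recursions proves the claim. ∎

The next lemma is a converse and is the main step of the paper. From any accurate scheme, it extracts a certificate with small variance and small bias.

**Lemma 3** Let $X=C$, $f(x)=\frac\eta2\|x\|^2$ and $\|x_1\|^2=D$. For every scheme, every $t\ge1$ and every $\theta\in[0,1]^K$,

$$\mathbb E\|\bar x\|^2\ \ge\ p_0^2D+\frac{\delta_t}{\eta^2\,(t+\|\theta\|^2)}\Big(\sum_k\frac{\theta_kp_k}{\sqrt{N_k}}\Big)^2.$$

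*Proof.* Here $x_{k+1}=\Pi_C(q_kx_k+\tau_kG_k)$. By Moreau's decomposition,

$$x_{k+1}=q_kx_k+\tau_kW_k,\qquad W_k-G_k\in C^*,$$

where we put $W_k=G_k$ if $\tau_k=0$. Define

$$b_k:=c_k\tau_k=\frac{p_k}{\eta\sqrt{N_k}},\qquad y_k:=\sum_{j=0}^{k-1}\lambda_jx_{j+1}+c_kx_{k+1}\in C.$$

Then $y_0=p_0x_1$, $y_K=\bar x$ and $y_k=y_{k-1}+b_kW_k$. The vector $y_{k-1}$ lies in $C$ and is independent of $G_k$, so

$$\mathbb E\langle y_{k-1},W_k\rangle\ge\mathbb E\langle y_{k-1},G_k\rangle=0.$$

Expanding $\mathbb E\|y_k\|^2$ and summing over $k$ gives

$$\sum_kb_k^2\,\mathbb E\|W_k\|^2\le R^2:=\mathbb E\|\bar x\|^2-p_0^2D.\tag{3}$$

Next, $\mathbb E\bar x=p_0x_1+w$, where $w:=\sum_kb_k\mathbb EW_k$. Each $\mathbb EW_k$ lies in $C^*$, so $\langle x_1,w\rangle\ge0$ and

$$\|w\|^2\le\|\mathbb E\bar x\|^2-p_0^2D\le R^2.\tag{4}$$

Let $B:=\sum_k\theta_kb_k$. If $B=0$, the claim follows from (3). Otherwise define

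$$u_k(g):=\mathbb E[W_k\mid G_k=g],\qquad U':=\frac1B\sum_k\theta_kb_k\,u_k(G).$$

Since $C^*$ is closed and convex, $U'$ is a certificate. The inequalities of Minkowski, Jensen and Cauchy–Schwarz, followed by (3), give

$$\big(\mathbb E\|U'\|^2\big)^{1/2}\le\frac1B\sum_k\theta_kb_k\big(\mathbb E\|W_k\|^2\big)^{1/2}\le\frac{\|\theta\|R}B.$$

Put $z:=\Pi_C(\mathbb EU')$ and $U:=U'-\mathbb EU'+z$. Since $z-\mathbb EU'\in C^*$, the vector $U$ is again a certificate. It has mean $z$ and the same variance as $U'$. Using $\langle\mathbb EW_k,z\rangle\ge0$, $\theta_k\le1$ and (4), we obtain

$$\|z\|^2=\langle\mathbb EU',z\rangle\le\langle w,z\rangle/B\le R\|z\|/B.$$

Hence $\delta_t\le\operatorname{Var}U+t\|z\|^2\le(\|\theta\|^2+t)R^2/B^2$, which is the claim. ∎

**Theorem 4 (Optimally tuned error after $K$ projections)** Let $N_k=N$ and $M=KN$. Let $\mathcal E(K)$ be the infimum of the error over all steplengths and averaging weights. Then

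$$\Big(\frac1D+\frac{2\eta^2M}{\delta_K}\Big)^{-1}\ \le\ \mathcal E(K)\ \le\ 4D\Big(1-\frac1\kappa\Big)^K+\frac{4\,\delta_K}{\eta^2M}.$$

The upper bound is achieved by the last iterate, with steplengths at most $1/L$ that do not depend on $C$ or $\Sigma$.

*Proof.* Lemma 3 with $t=K$ and all $\theta_k=1$ bounds the error below by

$$p_0^2D+(1-p_0)^2\frac{\delta_K}{2\eta^2M}.$$

Minimizing over $p_0$ gives the first inequality.

For the second, we use a two-phase schedule of the kind studied by Stich (2019). Let $K_0:=\lceil K/2\rceil$. Take $\gamma_k=1/L$ for $k\le K_0$ and $\gamma_{K_0+j}=1/(\eta(\kappa+j))$ for $j\ge1$. The products telescope and give

$$p_0\le(1-1/\kappa)^{K/2},\qquad p_k\le\frac1{\kappa+K-K_0}\le\frac2K\quad(k\ge1).$$

Apply Lemma 2 with a certificate attaining $\delta_K$. The root mean-squared error is at most

$$p_0\sqrt D+\frac{\beta\sqrt K+\sqrt{2v}}{\eta\sqrt M}\le p_0\sqrt D+\sqrt{\frac{3\delta_K}{\eta^2M}}.$$

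Finally, use $(a+b)^2\le4a^2+\frac43b^2$. ∎

**Remark:** By Lemma 1(iii), a scheme that projects often enough has error of order $\min\{D,\nu^2/(\eta^2M)\}$ on every cone with nonempty interior. This is the order of the error without any constraint. Neither tuning nor averaging prevents the loss.

**Remark:** The lower bound also applies locally to any closed convex set $X$, including a compact one, whose tangent cone at $0$ is $C$. Scale the noise by $\varepsilon$ and start from $\varepsilon x_1$, where $x_1$ is a feasible direction. Then $x_k/\varepsilon$ follows (SA) on $X/\varepsilon$, and $\Pi_{X/\varepsilon}\to\Pi_C$ locally uniformly as $\varepsilon\to0$. Moreover, $\|x_k/\varepsilon\|\le\sqrt D+\sum_j\|G_j\|/\eta$. For fixed $K$, dominated convergence shows that $\mathbb E\|\bar x\|^2/\varepsilon^2$ tends to its value on $C$, uniformly over steplengths and weights.

The next result shows that the effect is not special to isotropic objectives. Its proof squares the recursion in steady state, as Kingman (1962) did for the single-server queue.

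**Proposition 5 (Steady-state error for a fixed steplength)** Let $X=C$ and $f(x)=\frac12x^TAx$, where $\eta I\preceq A\preceq LI$. Suppose $N_k=N$ and $\gamma_k=\gamma\in(0,1/L]$. Let $Q$ be the minimum of $\gamma\operatorname{Var}U+(\mathbb EU)^TA^{-1}\mathbb EU$ over certificates. Then $\gamma\delta_{1/(\gamma L)}\le Q\le\gamma\delta_{1/(\gamma\eta)}$ and

$$\frac Q{8N}\le\lim_{k\to\infty}\mathbb Ef(x_k)\le\frac{3Q}N.$$

*Proof.* The bounds on $Q$ follow from (1). The update is a strict contraction in $x_k$, so the iterates converge in quadratic Wasserstein distance to a stationary law. Let $x$ have this law and put $S^2:=\mathbb E[x^TAx]=2\mathbb Ef(x)$. The next iterate is $x^+=x-\gamma Ax+\tau W$, where $\tau=\gamma/\sqrt N$ and $W-G\in C^*$. Note that $\gamma\,\mathbb E\|Ax\|^2\le S^2$.

Let $U$ attain $Q$. Since $\gamma I\preceq A^{-1}$, we have $\gamma\,\mathbb E\|U\|^2\le Q$. Squaring (2) and using stationarity gives

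$$\gamma S^2\le2\tau\langle(I-\gamma A)\mathbb Ex,\mathbb EU\rangle+\tau^2\mathbb E\|U\|^2\le2\gamma S\sqrt{Q/N}+\gamma Q/N.$$

Thus $S^2\le(1+\sqrt2)^2Q/N\le6Q/N$.

Conversely, stationarity of the mean gives $\tau\mathbb EW=\gamma A\,\mathbb Ex$, so $(\mathbb EW)^TA^{-1}\mathbb EW\le NS^2$. Stationarity of $\mathbb E\|x\|^2$ and the inequality $\mathbb E\langle x,W\rangle\ge0$ give

$$\mathbb E\|x^+-x\|^2=-2\,\mathbb E\langle x,x^+-x\rangle\le2\gamma S^2.$$

By convexity, $\mathbb E\langle Ax,x^+-x\rangle\le\mathbb E[f(x^+)-f(x)]=0$. It follows that

$$\tau^2\mathbb E\|W\|^2=\mathbb E\|x^+-x+\gamma Ax\|^2\le3\gamma S^2.$$

The certificate $\mathbb E[W\mid G]$ now shows that $Q\le4NS^2$. ∎

**Remark:** The proofs of Theorem 4 and Proposition 5 do not use normality. They apply to any i.i.d. centered additive noise of finite variance, if $G$ in (1) is given the law of $G_k$ in (SA).

We end the section by optimizing the number of steps.

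**Proposition 6 (Best number of projection steps)** Suppose $\kappa\ge2$, $\Lambda:=\log(\eta^2MD/\delta_\kappa)\ge1$ and $K^*:=\lceil\kappa\Lambda\rceil\le M$.

(i) Every scheme with $N_k=N$, $KN\le M$ and $\gamma_k\le1/L$ has error at least $\delta_{\kappa\Lambda}/(17\eta^2M)$.

(ii) The scheme of Theorem 4 with $K=K^*$ and $N=\lfloor M/K^*\rfloor$ has error at most $20\,\delta_{\kappa\Lambda}/(\eta^2M)$.

*Proof.* (i) Lemma 1(i) and $e^{\Lambda/2}\ge\Lambda$ give $De^{-\Lambda/2}\ge\delta_{\kappa\Lambda}/(\eta^2M)$. If $K\le\kappa\Lambda/8$, then by Lemma 3 the error is at least

$$D(1-1/\kappa)^{2K}\ge De^{-4K/\kappa}\ge De^{-\Lambda/2}.$$

Otherwise $\delta_K\ge\delta_{\kappa\Lambda}/8$, and the claim follows from Theorem 4 and $D\ge\delta_{\kappa\Lambda}/(\eta^2M)$.

(ii) In Theorem 4, use $D(1-1/\kappa)^{K^*}\le\delta_\kappa/(\eta^2M)$, $\delta_{K^*}\le2\delta_{\kappa\Lambda}$ and $K^*N\ge M/2$. ∎

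## 3 SCHEMES WITH INCREASING SAMPLE SIZES

When sample sizes may vary, the early steps can be made almost free. The role of $K$ then passes to $1/(\eta\gamma)$, the number of steps that the scheme remembers.

**Theorem 7 (Optimal sample sizes)** The following hold.

(i) Let $t\ge1$. Every scheme with $\gamma_k\le1/(\eta t)$ and $\sum_kN_k\le M$ has error at least

$$\frac12\Big(\frac1D+\frac{2\eta^2M}{\delta_t}\Big)^{-1}.$$

(ii) Let $t\ge\kappa$, $t>1$ and $K<M$. Take $\gamma_k=1/(\eta t)$ and $N_k=\lceil(M-K)t^{-1}(1-1/t)^{K-k}\rceil$. Then $\sum_kN_k\le M$ and

$$\mathbb E\|x_{K+1}-x^*\|^2\le6D\Big(1-\frac1t\Big)^{2K}+\frac{6\,\delta_t}{\eta^2(M-K)}.$$

*Proof.* (i) Put $a_k:=tN_k/M$ and $\theta_k:=\min\{1,\sqrt{a_k}\}$, so that $\|\theta\|^2\le\sum_ka_k\le t$. We have $p_k\le1/t$ for $k\ge1$, and $\min\{1,a^{-1/2}\}\ge1-a/4$ for all $a>0$. Therefore

$$\sum_k\frac{\theta_kp_k}{\sqrt{N_k}}=\sqrt{\frac tM}\sum_kp_k\min\{1,a_k^{-1/2}\}\ge\sqrt{\frac tM}\Big(\frac34-p_0\Big).$$

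By Lemma 3, the error is at least $p_0^2D+(\frac34-p_0)_+^2\,\delta_t/(2\eta^2M)$. Minimizing over $p_0$ gives the claim, with $9/16$ in place of $1/2$.

(ii) Here $p_k=t^{-1}(1-1/t)^{K-k}$ and $N_k=\lceil(M-K)p_k\rceil$, so the budget is respected. Also $\sum_k\sqrt{p_k}\le2\sqrt t$. Lemma 2, with a certificate attaining $\delta_t$, bounds the root mean-squared error by

$$p_0\sqrt D+\frac{2\beta\sqrt t+\sqrt v}{\eta\sqrt{M-K}}\le p_0\sqrt D+\sqrt{\frac{5\delta_t}{\eta^2(M-K)}}.$$

Finally, use $(a+b)^2\le6a^2+\frac65b^2$. ∎

**Remark:** For $\gamma_k\le1/L$, the advantage of increasing over constant sample sizes is of order $\delta_{\kappa\Lambda}/\delta_\kappa$. This ratio equals $1$ for a subspace and can be of order $\Lambda$ for other cones. Cautious steplengths also have a price. The condition $q<1$ of Shanbhag and Blanchet (2015) means $\gamma<2\eta/L^2$, which forces $t>\kappa^2/2$.

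Acceleration shortens the memory to about $\sqrt\kappa$ steps. Consider the following constant-parameter scheme, of the type analyzed by Ghadimi and Lan (2012). Let $t:=2\sqrt\kappa$, $\alpha:=1/t$, $z_1:=x_1$ and

$$\begin{aligned}y_k&:=(1-\alpha)x_k+\alpha z_k,\\ z_{k+1}&:=\Pi_X\big((1-\alpha)z_k+\alpha(y_k-g_k/\eta)\big),\\ x_{k+1}&:=(1-\alpha)x_k+\alpha z_{k+1},\end{aligned}\tag{5}$$

where $g_k$ is now sampled at $y_k$. The output is $x_{K+1}$.

**Theorem 8 (Acceleration lowers the noise term)** The following hold for (5).

(i) For all sample sizes with $\sum_kN_k\le M$, the lower bound of Theorem 7(i) holds with $t=2\sqrt\kappa$.

(ii) Let $K<M$, $r:=1-\alpha/4$ and $N_k=\lceil(M-K)(1-r)r^{K-k}\rceil$. Then $\sum_kN_k\le M$ and

$$\frac\eta2\,\mathbb E\|x_{K+1}-x^*\|^2\le\mathbb Ef(x_{K+1})-f(x^*)\le2r^{2K}\big(f(x_1)-f(x^*)\big)+\frac{43\,\delta_t}{\eta(M-K)}.$$

*Proof.* (i) On the problem of Lemma 3, we have $y_k-g_k/\eta=G_k/(\eta\sqrt{N_k})$. Hence $z_k$ follows (SA) with $\gamma_k=1/(\eta t)$. The output is a deterministic convex combination of $z_1,\dots,z_{K+1}$, so the proof of Theorem 7(i) applies.

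(ii) The budget is respected because $\sum_k(1-r)r^{K-k}\le1$. Normalize so that $\eta=1$, $x^*=0$ and $f(x^*)=0$. Put $V_k:=f(x_k)+\frac12\|z_k\|^2$ and $\Delta:=z_{k+1}-z_k$. Smoothness and convexity give

$$f(x_{k+1})\le(1-\alpha)f(x_k)+\alpha\big[f(y_k)+\langle\nabla f(y_k),z_{k+1}-y_k\rangle\big]+\tfrac12\kappa\alpha^2\|\Delta\|^2.$$

By strong convexity, the bracket is at most

$$\langle\nabla f(y_k),z_{k+1}\rangle-\tfrac12\|y_k\|^2\le\langle\nabla f(y_k)-y_k,z_{k+1}\rangle+\tfrac12\|z_{k+1}\|^2.$$

The variational inequality for the projection gives

$$\alpha\langle\nabla f(y_k)-y_k,z_{k+1}\rangle\le(1-\alpha)\langle z_k,z_{k+1}\rangle-\|z_{k+1}\|^2+\frac\alpha{\sqrt{N_k}}\langle G_k,z_{k+1}\rangle.$$

Combining these inequalities and using $1-\alpha-\kappa\alpha^2\ge1/4$, we obtain

$$V_{k+1}\le(1-\alpha)V_k-\tfrac18\|\Delta\|^2+\frac\alpha{\sqrt{N_k}}\langle G_k,z_{k+1}\rangle.$$

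Let $U=u(G)$ attain $\delta_t$, with $\beta$ and $v$ as in Lemma 2, and put $\xi:=u(G_k)-\mathbb EU$. Since $z_{k+1}\in C$,

$$\langle G_k,z_{k+1}\rangle\le\beta\|z_{k+1}\|+\langle\xi,\Delta\rangle+\langle\xi,z_k\rangle.$$

The last term has mean zero. Young's inequality applied to the other two yields

$$\mathbb EV_{k+1}\le(1-\alpha)\mathbb EV_k+\frac\alpha4\mathbb E\|z_{k+1}\|^2+\frac{\alpha\beta^2+2\alpha^2v}{N_k}.$$

Now $\|z_{k+1}\|^2\le2V_{k+1}$ and $\alpha\beta^2+2\alpha^2v\le2\alpha^2\delta_t$. Since $\alpha\le1/2$ and $(1-\alpha)/(1-\alpha/2)\le r^2$, it follows that

$$\mathbb EV_{k+1}\le r^2\,\mathbb EV_k+\frac{8\alpha^2\delta_t}{3N_k}.$$

Unrolling gives

$$\mathbb EV_{K+1}\le r^{2K}V_1+\frac{8\alpha^2\delta_t}{3(1-r)^2(M-K)}.$$

The claim follows from $V_1\le2f(x_1)$ and $128/3\le43$. ∎

## 4 EXAMPLES

In this section $\Sigma=I$. Upper bounds on $\delta_t$ come from explicit certificates, and lower bounds come from Lemma 1(ii).

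**Sparse solutions:** Let $X$ be an $\ell_1$ ball, and let $x^*$ be a boundary point with $s\ge1$ nonzero entries. Up to signs and ordering, the tangent cone is

$$C=\Big\{z:\ \sum_{i>s}|z_i|\le\sum_{i\le s}z_i\Big\}.$$

**Proposition 9** For this cone, $\delta_t\asymp m\log(en/m)$, where $m:=\min\{st,n\}$.

*Proof.* If $st\ge n$, the upper bound is $\delta_t\le n$. Otherwise we use the standard soft-thresholding certificate, at the lower threshold $a:=\sqrt{2\log(n/m)}$:

$$U_i=G_i+a\quad(i\le s),\qquad U_i=\operatorname{sign}(G_i)(|G_i|-a)_+\quad(i>s).$$

Here and below, $G_i$ denotes a coordinate of $G$. Since $\mathbb E(|G_i|-a)_+^2\le e^{-a^2/2}$,

$$\delta_t\le s+ne^{-a^2/2}+sta^2\le2m\log(en/m).$$

For the lower bound, note that $C$ contains an $s$-dimensional orthant, so $\delta_t\ge s/2$. This suffices when $s>n/2$. Otherwise choose $a\ge0$ with $\mathbb P(|G_i|>a)=m/n$, and set

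$$Z_i=\operatorname{sign}(G_i)\mathbf 1_{\{|G_i|>a\}}\quad(i>s),\qquad Z_i=\frac1s\sum_{j>s}|Z_j|\quad(i\le s).$$

Then $Z\in C$. With $\mu:=(n-s)m/n\in[m/2,m]$, we have

$$\operatorname{Var}Z\le2\mu,\qquad\frac{\|\mathbb EZ\|^2}t=\frac{\mu^2}{st}\le\mu,\qquad\mathbb E\langle G,Z\rangle\ge\mu\max\{a,\sqrt{2/\pi}\}.$$

Gaussian tail bounds give $1+a^2\asymp\log(en/m)$, and Lemma 1(ii) completes the proof. ∎

**Monotone solutions:** Let $C=\{z:z_1\le\dots\le z_n\}$ with $n\ge2$. This is the tangent cone of the monotone sequences at a constant sequence.

**Proposition 10** For this cone, $\delta_t\asymp m\log(en/m)$, where $m:=\min\{\sqrt t,n\}$.

*Proof.* *Upper bound.* We may assume $m=\sqrt t<n$. Let $S_j$ and $T_j$ be the partial sums of $G$ and $U$, with $S_0=T_0=0$. Summation by parts shows that $U$ is a certificate if $T\le S$ and $T_n=S_n$. We construct such a minorant with a slowly varying mean.

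Let $d(x):=\min\{x,n-x\}$. Start from the cell $[0,n]$. Whenever a cell has length $h\ge2$ and $\min d<mh$ on it, split it into cells of lengths $\lfloor h/2\rfloor$ and $\lceil h/2\rceil$. A final cell of length $h$ has a parent of length at most $3h$. Hence, on each final cell,

$$d\le6mh,\qquad\text{and}\qquad d\ge mh\ \text{ if }h\ge2.\tag{6}$$

The number of final cells is thus at most $\sum_{j=1}^n\min\{1,6m/d(j)\}=O(m\log(en/m))$.

The *gap* of a cell is the largest amount by which the chord of $S$ over that cell exceeds $S$. It is zero if $h=1$. In general it is dominated by the maximum of a Brownian bridge of length $h$, whose second moment is $h/2$. For a cell endpoint $j$, let $O_j$ be the largest gap among the adjacent cells, and define

$$\phi(x):=\min\big\{d(x)/m,\ \sqrt{d(x)/m}\big\}.$$

By (6), $\mathbb EO_j^2\le\phi(j)^2\le6h$, where $h$ is the length of either adjacent cell. At cell endpoints set

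$$T_j:=S_j-O_j+\mathbb EO_j-\phi(j)\le S_j-O_j,$$

and interpolate linearly. Then $T\le S$, $T_0=0$ and $T_n=S_n$.

A cell $[a,b]$ of length $h$ contributes $\operatorname{Var}(T_b-T_a)/h\le3(h+6h+6h)/h=39$ to $\operatorname{Var}U$. Since $-\mathbb ET$ interpolates $\phi$,

$$t\|\mathbb EU\|^2\le m^2\int_0^n\phi'(x)^2\,dx\le2m\log(en/m).$$

Together with the count of cells, this proves the upper bound.

*Lower bound.* By symmetry we may work with nonincreasing sequences. Let $m_0:=\lfloor\min\{\sqrt t,n/2\}\rfloor$ and $J:=\lfloor\log_2(n/m_0)\rfloor\ge1$. For $0\le\ell<J$, split the indices in $(m_02^\ell,m_02^{\ell+1}]$ into $m_0$ cells of length $2^\ell$. Denote all these cells, from left to right, by $I_1,\dots,I_{m_0J}$. On $I_i$, let $Z$ take the value

$$|I_i|^{-1/2}\,\mathbf 1\Big\{\sum_{j\in I_i}G_j>0\Big\}+\sum_{i'>i}|I_{i'}|^{-1/2}.$$

Set $Z=\sum_i|I_i|^{-1/2}$ on the first $m_0$ indices, and $Z=0$ after the last cell.

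The sequence $Z$ is nonnegative and nonincreasing. It is at most $4m_0$ everywhere, and at most $4m_02^{-\ell/2}$ on level $\ell$. Hence

$$\mathbb E\langle G,Z\rangle=\frac{m_0J}{\sqrt{2\pi}},\qquad\operatorname{Var}Z=\frac{m_0J}4,\qquad\frac{\|\mathbb EZ\|^2}t\le\frac{16m_0^3(J+1)}t\le32m_0J.$$

By Lemma 1(ii), $\delta_t$ is at least a constant multiple of $m_0J\asymp m\log(en/m)$. ∎

**Comparison with earlier bounds:** On the monotone cone with $K=n$, the bounds $\nu^2$ and $K\delta_1$ are both at least $n$, whereas $\delta_K\asymp\sqrt n\log n$. Single-sample SA has $K=M$. It therefore loses the whole benefit of the constraint, up to constants, once $M\ge n/s$ in the sparse case and once $M\ge n^2$ in the monotone case.

## 5 CONCLUDING REMARKS

Keeping the number of projections far below the simulation budget improves accuracy as well as running time, and this remains true after steplengths and averaging weights are optimized. For every cone, the single function $\delta_t$ gives the size of the effect for constant sample sizes, increasing sample sizes and acceleration.

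Our lower bounds concern (SA) and (5) with deterministic parameters. They do not apply to all algorithms. For example, non-Euclidean methods designed for sparsity achieve errors of order $s\log n/M$ (Agarwal, Negahban, and Wainwright 2012). Also, Theorem 7(i) depends on the largest steplength. It leaves open whether steplengths far above $1/L$, combined with very uneven sample sizes, allow (SA) to improve on $\delta_\kappa$.
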